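\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cs}{\mathcal{C}_1}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Mo}{\mathcal{M}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\nm}[1]{\Vert #1\Vert}

\begin{document}

\title{On exponential mean square boundedness of discrete-time state-dependent jump linear systems with a polyhedral switching region: Necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete-time jump linear systems with additive Gaussian noise whose mode follows one transition matrix while the state lies in a fixed polyhedron, and another one elsewhere. The input is a linear feedback plus a bounded offset. Chitraganti et al.\ showed that the second moment decays exponentially to a bounded level if two families of linear matrix inequalities (LMIs), one for each transition matrix, have a common solution. We give a necessary and sufficient condition for this bound, valid for all system data, in terms of finite-horizon problems, and we identify the best decay rate. We then introduce a non-resonance condition, which holds for almost all closed loop matrices. Under it, a hierarchy of LMIs that starts from the earlier test is necessary and sufficient. If in addition the polyhedron lies between two parallel hyperplanes, the LMIs attached to the polyhedron can be deleted, and the remaining family is necessary and sufficient. An example shows that both LMI characterizations fail without non-resonance.
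\end{abstract}

\section{Introduction}

Component failures, packet losses and changes of economic regime are often modelled by linear systems whose matrices jump at random among finitely many modes. When the mode is a homogeneous Markov chain, one speaks of a Markov jump linear system (MJLS). Mean square stability is then equivalent to the feasibility of one family of coupled linear matrix inequalities (LMIs) \cite{CFM}.

In a \textit{state-dependent jump linear system} (SDJLS), the transition probabilities vary with the state. Chitraganti, Aberkane, Aubrun, Valencia-Palomo and Dragan \cite{source} considered a discrete-time SDJLS with Gaussian noise, whose transition matrix is $\lambda$ inside a polyhedron and $\mu$ outside. Their receding horizon scheme rests on the following result \cite[Proposition 1]{source}. If the coupled LMIs for $\lambda$ and those for $\mu$ have a common solution, then the second moment decays exponentially to a bounded level, whichever bounded offsets are added to the feedback. This test makes no use of the polyhedron, and no converse was given. A sufficient condition of the same kind holds in continuous time \cite{CAA}; see also \cite{CA} for $H_\infty$ control.

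Exact conditions are known for neighbouring models. Lutz and Stilwell \cite{LS} obtained a necessary and sufficient LMI hierarchy when the transition matrix follows an unknown deterministic sequence, unrelated to the state. Converse Lyapunov theorems for deterministic conewise linear dynamics are given in \cite{SH,GGLW}. In time series analysis, the comparison of a threshold model with its noise-free limit goes back to Chan and Tong \cite{CT}. Cline and Pu \cite{CP} obtained sharp conditions for threshold AR-ARCH models, where a noise that scales with the state keeps the limit process away from the thresholds. We are not aware of an earlier necessary and sufficient condition for the model of \cite{source}.

The main difficulty is that the noise is additive and the transition law is discontinuous. A very large state can lie within a bounded distance of a face of the polyhedron. The noise and the offset then decide which transition matrix is used, although both are negligible compared with the state. We deal with this in two steps. First, we follow the large and the bounded parts of the state separately. Second, we show that the large part can meet the faces with positive frequency only if some product of closed loop matrices has an eigenvector parallel to a face. We call this a resonance.

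For the exponential bound of \cite{source}, we obtain:
\begin{itemize}
\item a necessary and sufficient finite-horizon criterion and the best decay rate, for all system data (Proposition \ref{prop:exact});
\item a hierarchy of LMIs that starts from the test of \cite{source}, is always sufficient, and is necessary for non-resonant closed loops, hence for almost all closed loop matrices (Proposition \ref{prop:lmi});
\item for a non-resonant closed loop and a polyhedron between two parallel hyperplanes, the equivalence of the bound with the LMIs for $\mu$ alone (Proposition \ref{prop:thin}), and a resulting synthesis for almost all plants with such a polyhedron (Proposition \ref{prop:syn}).
\end{itemize}

Section \ref{sec:setup} describes the model. The three results above occupy Sections \ref{sec:exact}, \ref{sec:nonres} and \ref{sec:thin}. Section \ref{sec:ex} contains an example, and Section \ref{sec:concl} concludes. The longer proofs are collected in the Appendix.

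\textit{Notation:} We write $\nm{\cdot}$ for the Euclidean norm and the induced matrix norm, and $\I_n$ for the identity matrix. The symbols $\prec$ and $\preceq$ refer to the semidefinite order, whereas $\le$ between vectors or matrices is meant entrywise. The $j$th rows of $G$ and $H$ are $G_j$ and $H_j$, and the $j$th entry of $x$ is $x(j)$. ``Almost all'' and ``null'' refer to Lebesgue measure.

\section{Problem setup}\label{sec:setup}

Following \cite{source}, we consider
\begin{equation}
x_{k+1}=A_{\theta_k}x_k+B_{\theta_k}u_k+w_k,\qquad k\ge0,
\end{equation}
with state $x_k\in\R^n$, input $u_k\in\R^{n_u}$, mode $\theta_k\in S=\{1,\dots,N\}$ and a deterministic initial condition $(x_0,\theta_0)$. Let $\F_k=\sigma(x_t,\theta_t:t\le k)$.

\begin{assum}
The noise $w_k\sim\mathcal N(0,\I_n)$ is independent of the $\sigma$-algebra generated by $\F_k$ and $\theta_{k+1}$.
\end{assum}

\begin{assum}
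There are stochastic matrices $\lambda,\mu$ and a nonempty polyhedron $\Cs=\{x:Gx\le H\}$, where $G$ has $r\ge1$ rows, all nonzero, such that
\begin{equation}
\Pr\{\theta_{k+1}=j\mid\F_k\}=\begin{cases}\lambda_{\theta_kj},&x_k\in\Cs,\\ \mu_{\theta_kj},&x_k\notin\Cs.\end{cases}
\end{equation}
\end{assum}

The independence of $w_k$ and $\theta_{k+1}$ is also used, implicitly, in the proof of \cite[Proposition 1]{source}. Transition probabilities may vanish, and system matrices may be singular.

\subsection{Control policies}

The input is $u_k=K_{\theta_k}x_k+\nu_k$, which gives the closed loop
\begin{equation}\label{eq:cl}
x_{k+1}=\tA_{\theta_k}x_k+B_{\theta_k}\nu_k+w_k,\qquad \tA_i=A_i+B_iK_i.
\end{equation}

\begin{assum}
The offset $\nu_k$ is $\F_k$-measurable and takes values in a nonempty compact set $\U$.
\end{assum}

Assumptions 1--3 hold throughout. By induction, $\F_k$ is also generated by $\theta_0,\dots,\theta_k$ and $w_0,\dots,w_{k-1}$, so $\nu_k$ is a Borel function of these variables. We call a sequence of such functions with values in $\U$ a \textit{policy}. The offsets of the receding horizon scheme of \cite{source} are one example.

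\begin{defn}
The closed loop \eqref{eq:cl} is \textit{exponentially mean square bounded} (EMSB) if there are $\beta_1\ge1$, $\beta_2>0$ and a \textit{rate} $q\in(0,1)$ such that
\begin{equation}\label{eq:emsb}
\E\nm{x_k}^2\le\beta_1q^k\nm{x_0}^2+\beta_2,\qquad k\ge0,
\end{equation}
for all initial conditions and all policies.
\end{defn}

In these terms, \cite[Proposition 1]{source} shows that \eqref{eq:cl} is EMSB if there are $P_i\succ0$ with
\begin{align}
\tA_i^T\Big(\sum\nolimits_j\lambda_{ij}P_j\Big)\tA_i-P_i&\prec0,\qquad i\in S,\label{eq:lam}\\
\tA_i^T\Big(\sum\nolimits_j\mu_{ij}P_j\Big)\tA_i-P_i&\prec0,\qquad i\in S.\label{eq:mu}
\end{align}

\section{An exact criterion}\label{sec:exact}

We split the state into a large part $y_k$ and a remainder $z_k$, which evolve by
\begin{equation}\label{eq:two}
y_{k+1}=\tA_{\theta_k}y_k,\qquad z_{k+1}=\tA_{\theta_k}z_k+B_{\theta_k}\nu_k+w_k.
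\end{equation}
In this \textit{two-scale system}, the next mode is drawn according to $\lambda$ if
\begin{equation}\label{eq:rule}
\text{for each }j,\quad G_jy_k<0\quad\text{or}\quad\big(G_jy_k=0\text{ and }G_jz_k\le H_j\big),
\end{equation}
and according to $\mu$ otherwise. Condition \eqref{eq:rule} says that $Ry_k+z_k\in\Cs$ for all large $R$. Define
\begin{equation}
a_m=\sup\E\nm{y_m}^2,
\end{equation}
where the supremum is over $\nm{y_0}=1$, $z_0\in\R^n$, $\theta_0\in S$ and all policies. The rule \eqref{eq:rule} is invariant under positive scaling of $y_k$, so conditioning at time $k$ gives $a_{k+m}\le a_ka_m$. Hence the limit
\[
\rho=\lim_{m\to\infty}a_m^{1/m}=\inf_{m\ge1}a_m^{1/m}
\]
exists.

\begin{prop}\label{prop:exact}
\begin{enumerate}
\item[(i)] The closed loop \eqref{eq:cl} is EMSB if and only if $a_m<1$ for some $m\ge1$, that is, if and only if $\rho<1$. In that case $\rho$ is the infimum of the rates in \eqref{eq:emsb}.
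\item[(ii)] For every $q>\max\{1,\rho\}$ there is $\beta$ such that $\E\nm{x_k}^2\le\beta q^k(1+\nm{x_0}^2)$ for all $k$, all initial conditions and all policies.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{app:exact}.
\end{proof}

\begin{rem}
Keeping unscaled coordinates along a face is in the spirit of the induced chains used for random walks in orthants \cite{FMM}. The number $a_m$ is the value of an $m$-step stochastic control problem, so the criterion is not an LMI. It involves $H$, and Section \ref{sec:ex} shows that any exact criterion for all data has to do so.
\end{rem}

\section{LMI conditions for non-resonant closed loops}\label{sec:nonres}

Let $\Rc=\{y:Gy\le0\}$ be the recession cone of $\Cs$. We call $\Cs$ \textit{thin} if $\Rc$ has empty interior. Since $\Cs$ is the sum of $\Rc$ and a polytope, it is thin exactly when it lies between two parallel hyperplanes. This is the case as soon as the constraints bound one nonzero linear function of the state on both sides.

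If $\Cs$ is thin, its only \textit{critical subspace} is $\operatorname{span}\Rc$. Otherwise the critical subspaces are $\ker G_1,\dots,\ker G_r$. In both cases they are proper subspaces whose union contains the boundary $\partial\Rc$ of $\Rc$ in $\R^n$.

\begin{defn}
A product $\Phi=\tA_{i_p}\cdots\tA_{i_1}$ of length $p\ge1$ is \textit{resonant} if it has a complex eigenvector, with nonzero eigenvalue, whose real and imaginary parts lie in one critical subspace. The closed loop is \textit{non-resonant} if no product is resonant.
\end{defn}

This property depends only on $G$ and the $\tA_i$. It always holds if $\Cs$ is bounded, because then $\Rc=\{0\}$.

\begin{lem}\label{lem:generic}
For fixed $G$, almost every tuple $(\tA_1,\dots,\tA_N)$ is non-resonant. The same is true within the family of tuples of companion matrices, parametrized by their last rows.
\end{lem}

Consider the sequences $y_{t+1}=\tA_{i_t}y_t$ with arbitrary $y_0$, arbitrary modes, and $y_m\ne0$. Let $v_m$ be the largest number of times $t\in\{0,\dots,m-1\}$ at which such a sequence lies in a critical subspace. Put $v_m=0$ if there is no such sequence.

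\begin{lem}\label{lem:visits}
For each $\varepsilon>0$ there are integers $\ell$ and $m_0$, depending only on $\varepsilon,n,N,r$, with the following property. If no product of length at most $\ell$ is resonant, then $v_m\le\varepsilon m$ for all $m\ge m_0$. In particular, $v_m/m\to0$ for a non-resonant closed loop.
\end{lem}
\begin{proof}[Proof of Lemmas \ref{lem:generic} and \ref{lem:visits}]
See Appendix \ref{app:lemmas}.
\end{proof}

\begin{rem}
For the iterates of one map, it is known that returns of positive density to an algebraic set force periodic returns; see Bell, Ghioca and Tucker \cite{BGT} and the references there. Lemma \ref{lem:visits} is a linear version that is uniform over all switching sequences. Related questions arise in the observability of switched systems \cite{BE,JKH}. Our proof does not use these results.
\end{rem}

We now describe the LMIs. Put
\[
D_0=\Rc,\quad\pi^0=\lambda,\qquad D_l=\{y:G_ly\ge0\},\quad\pi^l=\mu\quad(1\le l\le r).
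\]
A \textit{cover} is a finite family of cones $c=\{y:F_cy\ge0\}$ whose union is $\R^n$. It has \textit{mesh at most} $\delta$ if each $F_c$ is invertible and the columns of $F_c^{-1}$ are unit vectors at mutual distance at most $\delta$. The cones over a fine triangulation of the boundary of a cube give covers of arbitrarily small mesh.

A quadruple $(i,l,c,c')$ is \textit{active} if $\tA_iy\in c'$ for some nonzero $y\in c\cap D_l$. This can be checked by linear programming. We look for matrices $P_{c,i}\succ0$ and, for each active quadruple, a symmetric matrix $\Theta_{ilcc'}\ge0$, such that
\begin{equation}\label{eq:hier}
\tA_i^T\Big(\sum\nolimits_j\pi^l_{ij}P_{c',j}\Big)\tA_i-P_{c,i}+F_c^T\Theta_{ilcc'}F_c\prec0\quad\text{for all active }(i,l,c,c').
\end{equation}
Multipliers of this form are standard for piecewise quadratic Lyapunov functions \cite{JR}. For the cover $\{\R^n\}$, with $F_c=0$, and an unbounded $\Cs$, the system \eqref{eq:hier} is exactly \eqref{eq:lam}--\eqref{eq:mu}. For a bounded $\Cs$ this cover gives \eqref{eq:mu} alone.

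\begin{prop}\label{prop:lmi}
If \eqref{eq:hier} is feasible for some cover, then \eqref{eq:cl} is EMSB. If the closed loop is non-resonant, then $\rho$ does not depend on $H$ or $\U$, and the following are equivalent:
\begin{enumerate}
\item[(a)] the closed loop is EMSB;
\item[(b)] there are $\beta_1,\beta_2$ and $q\in(0,1)$ such that, from each initial condition, at least one policy achieves \eqref{eq:emsb};
\item[(c)] the LMIs \eqref{eq:hier} are feasible for every cover of sufficiently small mesh;
\item[(d)] the LMIs \eqref{eq:hier} are feasible for some cover.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{app:lmi}.
\end{proof}

Thus, if the gains give a non-resonant closed loop that is not EMSB, no on-line choice of bounded offsets can restore \eqref{eq:emsb}.

\section{Pre-stabilization results for thin regions}\label{sec:thin}

For a thin region the hierarchy can be replaced by a single family of LMIs. Let $\rho_\mu$ be the spectral radius of the operator
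\[
\Mo(P)_i=\tA_i^T\Big(\sum\nolimits_j\mu_{ij}P_j\Big)\tA_i
\]
on $N$-tuples of symmetric matrices. It is classical that \eqref{eq:mu} has a solution $P_i\succ0$ if and only if $\rho_\mu<1$ \cite[Chapter 3]{CFM}.

\begin{prop}\label{prop:thin}
Let $\Cs$ be thin and let the closed loop be non-resonant.
\begin{enumerate}
\item[(i)] We have $\rho=\rho_\mu$. Hence, whatever $\lambda$, $H$ and $\U$ are, \eqref{eq:cl} is EMSB if and only if \eqref{eq:mu} has a solution $P_i\succ0$.
\item[(ii)] If $\mu$ is irreducible, then for every initial condition and every policy
\[
\lim_{k\to\infty}\big(\E\nm{x_k}^2\big)^{1/k}=\max\{1,\rho_\mu\}.
\]
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{app:thin}.
\end{proof}

For a bounded $\Cs$, the sufficiency in (i) reflects the familiar fact that a drift condition may fail on a compact set \cite{MT}. That argument does not apply to an unbounded region such as a slab, which contains arbitrarily large states. Part (ii) strengthens the converse: under its hypotheses, $\rho_\mu>1$ makes the second moment diverge exponentially from every initial condition.

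\begin{rem}\label{rem:finite}
Non-resonance involves infinitely many products, but sufficiency has a finite certificate. Let $\Cs$ be thin and let $P_i\succ0$ solve \eqref{eq:mu}. Choose $\gamma\in(0,1)$ and $M\ge1$ such that
\[
\Mo(P)_i\preceq\gamma P_i,\qquad \tA_i^T\Big(\sum\nolimits_j\lambda_{ij}P_j\Big)\tA_i\preceq\gamma MP_i.
\]
Lemma \ref{lem:super} in Appendix \ref{app:lmi}, applied to $V(y,i)=y^TP_iy$, gives $\rho\le\gamma M^{v_m/m}$ for every $m\ge1$. So it suffices to find one $m$ with $\gamma^mM^{v_m}<1$, and $v_m$ is determined by finitely many rank tests. By Lemma \ref{lem:visits}, such an $m$ exists provided that no product is resonant up to a length depending only on $\gamma,M,n,N,r$.
\end{rem}

We turn to the design of the gains. Let $X_D=\operatorname{diag}\{X_1,\dots,X_N\}$ and $\Gamma_i=[\sqrt{\mu_{i1}}\,\I_n\ \cdots\ \sqrt{\mu_{iN}}\,\I_n]^T$. Of the two families in \cite[Proposition 2]{source}, we keep only
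\begin{equation}\label{eq:syn}
\begin{bmatrix}-X_D&\Gamma_i(A_iX_i+B_iY_i)\\ (A_iX_i+B_iY_i)^T\Gamma_i^T&-X_i\end{bmatrix}\prec0,\qquad i\in S.
\end{equation}

\begin{prop}\label{prop:syn}
Let $\Cs$ be thin. There is a null set of tuples $(A_1,\dots,A_N)$, depending only on $G$ and the $B_i$, and empty if $\Cs$ is bounded, outside which the following are equivalent:
\begin{enumerate}
\item[(a)] the LMIs \eqref{eq:syn} have a solution $X_i\succ0$, $Y_i$;
\item[(b)] some gains with rational entries make \eqref{eq:cl} EMSB;
\item[(c)] the set of gains that make \eqref{eq:cl} EMSB is not null.
\end{enumerate}
For these plants, every rational solution of \eqref{eq:syn} yields an EMSB closed loop with $K_i=Y_iX_i^{-1}$.
\end{prop}
\begin{proof}
As in \cite{source}, a Schur complement and a congruence show that \eqref{eq:syn} is equivalent to \eqref{eq:mu} with $P_i=X_i^{-1}$ and $K_i=Y_iX_i^{-1}$. So the set $\mathcal K$ of gains for which \eqref{eq:mu} is solvable, which is open, is nonempty exactly when (a) holds.

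By Lemma \ref{lem:generic}, the tuples that fail to be non-resonant lie in a Borel null set $\mathcal Z$, which we take empty if $\Cs$ is bounded. For fixed gains, the plants with $(A_i+B_iK_i)_{i\in S}\in\mathcal Z$ form a translate of $\mathcal Z$. A countable union and Fubini's theorem show that, for almost every plant, all rational gains and almost all gains give a non-resonant closed loop. By Proposition \ref{prop:thin}, such gains give an EMSB closed loop exactly when they belong to $\mathcal K$. Finally, an open set is nonempty if and only if it contains a rational point, and if and only if it is not null.
\end{proof}

\section{Illustrative Example}\label{sec:ex}

We use a two-mode variant of the income model of \cite{source}. Here $x_k(2)$ is the current income, $x_k(1)$ is its delayed value, and the target is the fixed band $\Cs=\{x:|x(2)|\le h\}$ with $h>0$. Mode 1 is a boom in which the input has no effect, and mode 2 is the normal mode of \cite{source}:
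\[
A_1=\begin{bmatrix}0&1\\2&2\end{bmatrix},\quad B_1=\begin{bmatrix}0\\0\end{bmatrix},\quad
A_2=\begin{bmatrix}0&1\\-2.5&3.2\end{bmatrix},\quad B_2=\begin{bmatrix}0\\1\end{bmatrix},
\]
\[
\lambda=\begin{bmatrix}1&0\\1/8&7/8\end{bmatrix},\qquad\mu=\begin{bmatrix}0&1\\1/8&7/8\end{bmatrix}.
\]
Since $\lambda_{11}=1$ and $A_1$ has the eigenvalue $1+\sqrt3$, the LMIs \eqref{eq:lam} are infeasible for all gains. Hence the results of \cite{source} do not apply, and neither does any test that covers arbitrary switching between $\lambda$ and $\mu$.

Take $K_2=[\,2.5+\epsilon\ \ {-3.2}+\epsilon\,]$ with $0\le\epsilon\le0.1$, and
\[
\tA_2=\begin{bmatrix}0&1\\ \epsilon&\epsilon\end{bmatrix},\qquad
P_1=\begin{bmatrix}17/4&4\\4&9/2\end{bmatrix},\qquad P_2=\begin{bmatrix}1/4&0\\0&1\end{bmatrix}.
\]
Then $\Mo(P)_1-P_1=-\I_2/4$. With $\sigma=y(1)+y(2)$ and $y\ne0$,
\[
y^T(\Mo(P)_2-P_2)y=-\tfrac14\nm y^2+\epsilon\,y(2)\sigma+\tfrac{23}{16}\epsilon^2\sigma^2
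\le\big(-\tfrac14+\sqrt2\,\epsilon+\tfrac{23}{8}\epsilon^2\big)\nm y^2<0.
\]
So \eqref{eq:mu} holds for all these $\epsilon$. The critical subspace is spanned by $e_1=[1\ 0]^T$.

Let first $\epsilon>0$. Each $\tA_i$ maps a nonzero nonnegative vector to a nonnegative vector with positive second entry. Hence no product has $e_1$ as an eigenvector. By Proposition \ref{prop:thin}, the closed loop is EMSB for every $h$ and every $\U$.

Let now $\epsilon=0$, which is the gain used for the normal mode in \cite{source}, and let $\U=\{0\}$. There is a resonance, since $\tA_2\tA_1e_1=2e_1$. We compute $\rho$ from the two-scale system, with $p=\Pr\{|w_0(2)|\le h\}$.

Start in mode 2 with $y_0(2)=1$. Then $y_1=e_1$ and $z_1(2)=w_0(2)$. With probability $7/8$ we have $\theta_1=2$, and so $y_2=0$. Otherwise $\theta_1=1$ and $y_2=[0\ 2]^T$. In that case $\theta_2=2$ with probability $1-p$, while with probability $p$ we have $\theta_2=1$, $y_3=[2\ 4]^T$ and $\theta_3=2$. For $m\ge1$, the positive numbers $f_m=\E\nm{y_m}^2$ therefore do not depend on $y_0(1)$ or $z_0$, and
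\[
f_m=\tfrac12(1-p)f_{m-2}+2p\,f_{m-3},\qquad m\ge4.
\]
From a general $y_0$ in mode 2, the second moment is $y_0(2)^2f_m$. From mode 1 and $y_0\neq0$, mode 2 is reached within two steps. Thus $\rho$ is the positive root of $s^3=\frac12(1-p)s+2p$. By Proposition \ref{prop:exact}, the closed loop is EMSB if and only if $p<1/3$, that is, $h<h_*\approx0.43$.

For $\epsilon=0$ and $h\ge h_*$, the LMIs \eqref{eq:mu} are feasible but the closed loop is not EMSB. The LMIs \eqref{eq:hier} are sufficient and do not involve $h$, so for $\epsilon=0$ they are infeasible for every cover, although the closed loop is EMSB when $h<h_*$. Non-resonance can therefore be dropped from neither Proposition \ref{prop:lmi} nor Proposition \ref{prop:thin}.

\section{Conclusions}\label{sec:concl}

For a fixed polyhedral region, we characterized the exponential mean square bound of \cite{source} for all system data. For non-resonant closed loops the characterization is a hierarchy of LMIs. If the region is also thin, it is the classical MJLS condition for the transition matrix outside the region.

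We give no a priori bound on the horizon in Proposition \ref{prop:exact} or on the mesh in Proposition \ref{prop:lmi}, so failure of these tests at one level does not disprove the bound. Regions that move in time, as in the simulations of \cite{source}, are not covered.

\appendix

\section{Proof of Proposition \ref{prop:exact}}\label{app:exact}

Throughout the Appendix, $\alpha=\max\{1,\max_i\nm{\tA_i}\}$. The letter $C$ denotes constants that may change from line to line. They may depend on the data and on parameters already fixed, such as $m$, but not on the initial condition or the policy. Conditionally on $\F_k$, the future of \eqref{eq:cl} is the closed loop started at $(x_k,\theta_k)$ under another policy, so estimates that are uniform in the policy can be iterated. Also,
\begin{equation}\label{eq:onestep}
\E\nm{x_{k+1}}^2\le2\alpha^2\,\E\nm{x_k}^2+C.
\end{equation}

\textit{Step 1: a coupling.} Fix $m\ge1$. Let $\mathcal G$ be the finite set of row vectors $G_j\Phi$, where $\Phi$ is the identity or a product of length less than $m$. Suppose that $x_0=y_0+z_0$ and that, for some $\Delta>0$,
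\begin{equation}\label{eq:gap}
\text{each }f\in\mathcal G\text{ satisfies }fy_0=0\text{ or }|fy_0|\ge\Delta.
\end{equation}
Run \eqref{eq:cl} from $x_0$ and the two-scale system from $(y_0,z_0)$, with the same initial mode, noise and policy. Generate the mode transitions of both systems from the same independent uniform random variables. For a suitable $C$, the variable
\[
\zeta=C\Big(1+\nm{z_0}+\sum\nolimits_{t<m}\nm{w_t}\Big)
\]
bounds $\nm{z_t}$, $|G_jz_t|+|H_j|$ and $\nm{x_t-\Phi_ty_0}$ for all $j$ and $t\le m$. Here $\Phi_t$ is the product of the first $t$ matrices along the modes of \eqref{eq:cl}.

On $\{\zeta<\Delta\}$ the two mode sequences agree up to time $m$. Indeed, suppose they agree up to $t<m$. Then the offsets agree, $x_t=y_t+z_t$, and $G_jy_t=fy_0$ for some $f\in\mathcal G$. If $G_jy_t=0$, then $G_jx_t\le H_j$ is equivalent to $G_jz_t\le H_j$. Otherwise $|G_jy_t|>|G_jz_t|+|H_j|$, and $G_jx_t\le H_j$ is equivalent to $G_jy_t<0$. So both systems use the same transition matrix at time $t$.

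It follows that $\nm{x_m-y_m}\le\zeta+2\alpha^m\nm{y_0}\mathbf 1_{\{\zeta\ge\Delta\}}$. Since also $\nm{y_m}\le\alpha^m\nm{y_0}$, we obtain, uniformly in the initial mode and the policy,
\begin{equation}\label{eq:couple}
\frac{\E\nm{x_m}^2-\E\nm{y_m}^2}{\nm{y_0}^2}\to0\quad\text{if }\nm{y_0}\to\infty,\ \Delta\to\infty\text{ and }z_0\text{ stays bounded.}
\end{equation}

\textit{Step 2: the meaning of $a_m$.} Let $b_m(x)$ be the supremum of $\E\nm{x_m}^2$ over initial modes and policies when $x_0=x$. We claim that
\begin{equation}\label{eq:limsup}
\limsup_{\nm x\to\infty}\frac{b_m(x)}{\nm x^2}=a_m.
\end{equation}
For the inequality $\ge$, fix a unit vector $y$, a vector $z_0$, a mode and a policy. With $y_0=Ry$, condition \eqref{eq:gap} holds with $\Delta$ proportional to $R$. Let $R\to\infty$ in \eqref{eq:couple}, and then take the supremum.

For the inequality $\le$, take a sequence $x^{(p)}$ along which the upper limit is attained. After passing to a subsequence, each $f\in\mathcal G$ is such that either $fx^{(p)}$ is bounded or $|fx^{(p)}|\to\infty$. Let $z^{(p)}$ be the orthogonal projection of $x^{(p)}$ onto the span of the vectors $f^T$ of the first kind, and let $y^{(p)}=x^{(p)}-z^{(p)}$. Then $z^{(p)}$ is bounded. Moreover $fy^{(p)}=0$ for $f$ of the first kind, and $|fy^{(p)}|\to\infty$ for the others. Thus \eqref{eq:couple} gives $b_m(x^{(p)})\le(a_m+o(1))\nm{y^{(p)}}^2$. Since $\nm{y^{(p)}}/\nm{x^{(p)}}\to1$, this proves \eqref{eq:limsup}.

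\textit{Step 3: conclusion.} If \eqref{eq:cl} is EMSB with rate $q$, then \eqref{eq:limsup} gives $a_m\le\beta_1q^m$ for all $m$, so $\rho\le q$.

Conversely, let $q>\rho$ and choose $m$ with $a_m<q^m$. The function $b_m$ is bounded on bounded sets, so \eqref{eq:limsup} gives $b_m(x)\le q^m\nm x^2+C$ for all $x$. By iteration,
\[
\E\nm{x_{pm}}^2\le q^{pm}\nm{x_0}^2+C\sum\nolimits_{j<p}q^{jm},\qquad p\ge0.
\]
The intermediate times are covered by at most $m$ applications of \eqref{eq:onestep}. For $q<1$ this gives \eqref{eq:emsb}, and for $q>1$ it gives (ii).\hfill$\square$

\section{Proofs of Lemmas \ref{lem:generic} and \ref{lem:visits}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:generic}]
Fix a critical subspace $L$, a nonzero row vector $g$ vanishing on $L$, and indices $i_1,\dots,i_p$. Let $\Phi=\tA_{i_p}\cdots\tA_{i_1}$, and let $O$ be the matrix with rows $g,g\Phi,\dots,g\Phi^{n-1}$. An eigenvector of $\Phi$ with real and imaginary parts in $L$ is annihilated by $O$. Its existence therefore forces $\det O=0$.

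This determinant is a polynomial in the tuple. We show that it does not vanish identically, even on companion matrices. Choose distinct $s_1,\dots,s_n>0$ such that $g\xi_j\ne0$, where $\xi_j=[1\ s_j\ \cdots\ s_j^{n-1}]^T$. Let all $\tA_i$ equal the companion matrix with eigenvalues $s_j$, whose eigenvectors are the $\xi_j$. Then $O[\xi_1\ \cdots\ \xi_n]$ has the entries $s_j^{pt}g\xi_j$, $0\le t<n$. It is a Vandermonde matrix with distinct nodes times an invertible diagonal matrix, so $\det O\ne0$.

The zero set of a nonzero polynomial is null, and there are countably many choices of $L$ and of the indices.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:visits}]
Put $\eta=\varepsilon/r$ and $\tau_0=1$. For $0\le j\le2n-2$ define
\[
\sigma_j=\big\lceil4n(2N)^{\tau_j}/\eta\big\rceil,\qquad\tau_{j+1}=\tau_j+\sigma_j.
\]
Let $\ell=\tau_{2n-1}$, and choose $m_0$ with $\ell+\sum_{j=0}^{2n-2}(2N)^{\tau_j}\le\eta m_0/2$. Suppose that $v_m>\varepsilon m$ for some $m\ge m_0$. We construct a resonant product of length at most $\ell$.

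There are a sequence $y_{t+1}=\tA_{i_t}y_t$ with $y_m\ne0$ and a critical subspace $L$ such that $Z=\{t<m:y_t\in L\}$ has more than $\eta m$ elements. Write $\Phi(t,s)=\tA_{i_{t-1}}\cdots\tA_{i_s}$ and $\Phi(s,s)=\I_n$. For $s\in Z$ with $s+\ell\le m$, and $1\le\tau\le\ell$, define the subspaces
\begin{align*}
W(s,\tau)&=\{\xi:\Phi(t,s)\xi\in L\text{ for all }t\in Z\text{ with }s\le t<s+\tau\},\\
J(s,\tau)&=\ker\Phi(s+\tau,s).
\end{align*}
Then $y_s\in W(s,\tau)\subset L$ and $y_s\notin J(s,\tau)$. As $\tau$ grows, $W(s,\tau)$ decreases and $J(s,\tau)$ increases. Both are determined by the \textit{$\tau$-pattern} $(i_t,\mathbf 1_Z(t))_{s\le t<s+\tau}$ of $s$, which takes at most $(2N)^\tau$ values.

The integer $\dim W(s,\tau)-\dim J(s,\tau)$ is nonincreasing in $\tau$ and lies between $2-n$ and $n$. So it takes at most $2n-1$ values at the $2n$ points $\tau_0,\dots,\tau_{2n-1}$. Hence, for some $j\le2n-2$, both $W(s,\tau)$ and $J(s,\tau)$ are constant for $\tau_j\le\tau\le\tau_{j+1}$. We then call $s$ \textit{$j$-stable}.

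For some $j$ there are two $j$-stable times $s<t\le s+\sigma_j$ with the same $\tau_j$-pattern. Otherwise we would have
\[
|Z|\le\ell+\sum_{j=0}^{2n-2}(2N)^{\tau_j}\Big(\frac m{\sigma_j}+1\Big)\le\frac{\eta m_0}2+\frac{\eta m}2\le\eta m.
\]
For such a pair put $\Phi=\Phi(t,s)$, $W=W(s,\tau_j)=W(t,\tau_j)$ and $J=J(s,\tau_j)=J(t,\tau_j)$. The definitions and the stability of $s$ give
\[
\Phi W=\Phi\,W(s,\tau_j+t-s)\subset W(t,\tau_j)=W,\qquad
\{\xi:\Phi\xi\in J\}=J(s,\tau_j+t-s)=J.
\]
Since $y_s\in W\setminus J$, it follows that $\Phi^ky_s\in W\setminus J$ for all $k$. Thus the restriction of $\Phi$ to $W$ is not nilpotent. It has a nonzero complex eigenvalue, with an eigenvector whose real and imaginary parts lie in $W\subset L$. The length of $\Phi$ is $t-s\le\ell$.
\end{proof}

\section{Proof of Proposition \ref{prop:lmi}}\label{app:lmi}

We work with functions $V:\R^n\times S\to[0,\infty)$ that satisfy $V(Ry,i)=R^2V(y,i)$ for $R\ge0$ and $\nm V=\sup_{\nm y=1,\,i}V(y,i)<\infty$. Let $e(y,i)=\nm y^2$, and define
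\[
T_+V(y,i)=\max_{l:\,y\in D_l}\sum\nolimits_j\pi^l_{ij}V(\tA_iy,j),\qquad
T_-V(y,i)=\mathbf 1_{\{y\notin\partial\Rc\}}\,T_+V(y,i).
\]
The cones $D_l$ cover $\R^n$, and $\partial\Rc=D_0\cap(D_1\cup\dots\cup D_r)$. Off $\partial\Rc$ the maximum thus involves a single transition matrix, so $T_-$ is linear. Both operators are monotone and positively homogeneous. Hence $\nm{T_\pm^me}$ is submultiplicative in $m$, and $\rho_\pm=\lim_m\nm{T_\pm^me}^{1/m}$ exists. These numbers do not depend on $H$ or $\U$.

If \eqref{eq:rule} holds, then $y_k\in D_0$. If it fails, then $y_k\in D_l$ for some $l\ge1$. So the two-scale system always uses a matrix $\pi^l$ with $y_k\in D_l$. By induction, for every $z_0$ and every policy,
\begin{equation}\label{eq:sandwich}
T_-^me(y_0,\theta_0)\le\E\nm{y_m}^2\le T_+^me(y_0,\theta_0),\qquad\text{and hence}\qquad\rho_-\le\rho\le\rho_+.
\end{equation}

\begin{lem}\label{lem:super}
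Let $V$ be bounded below by a positive multiple of $e$, and let $\gamma>0$ and $M\ge1$. Suppose that $T_+V\le\gamma V$ off $\partial\Rc$ and $T_+V\le\gamma MV$ on $\partial\Rc$. Then $\rho\le\rho_+\le\gamma M^{v_m/m}$ for every $m\ge1$.
\end{lem}
\begin{proof}
Fix $m$ and $(y_0,\theta_0)$. Let $y_{k+1}=\tA_{\theta_k}y_k$, and draw $\theta_{k+1}$ according to a matrix $\pi^l$ that attains the maximum in $T_+(T_+^{m-k-1}V)(y_k,\theta_k)$. Then $\E V(y_m,\theta_m)=T_+^mV(y_0,\theta_0)$.

Let $n_k$ be the number of $t<k$ with $y_t\in\partial\Rc$. By hypothesis, $\gamma^{-k}M^{-n_k}V(y_k,\theta_k)$, $0\le k\le m$, is a supermartingale. Either $y_m=0$ or $n_m\le v_m$, and so $T_+^mV\le\gamma^mM^{v_m}V$. Iterating this inequality and comparing $V$ with $e$ proves the claim.
\end{proof}

\textit{Step 1: non-resonance implies $\rho_-=\rho=\rho_+$.} Let $\gamma>\rho_-$ and $V=\sum_{k\ge0}\gamma^{-k}T_-^ke$. Then $V\ge e$, $\nm V<\infty$ and $T_-V=\gamma(V-e)$. So $T_+V\le\gamma V$ off $\partial\Rc$. Everywhere, $T_+V\le\alpha^2\nm V\,e\le\gamma MV$ with $M=\max\{1,\alpha^2\nm V/\gamma\}$. Lemmas \ref{lem:visits} and \ref{lem:super} give $\rho_+\le\gamma$. Now let $\gamma\downarrow\rho_-$.

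\textit{Step 2: feasibility of \eqref{eq:hier} implies EMSB.} There are finitely many strict inequalities, so they remain valid when the term $-P_{c,i}$ is replaced by $-\gamma P_{c,i}$, for some $\gamma\in(0,1)$. Put $V(y,i)=\min_{c\ni y}y^TP_{c,i}y$.

Given $y\ne0$ and $i$, choose $c$ attaining this minimum, any $l$ with $y\in D_l$, and any $c'$ containing $\tA_iy$. The quadruple is active, and $y^TF_c^T\Theta_{ilcc'}F_cy\ge0$. Therefore
\[
\sum\nolimits_j\pi^l_{ij}V(\tA_iy,j)\le\sum\nolimits_j\pi^l_{ij}(\tA_iy)^TP_{c',j}\tA_iy\le\gamma V(y,i).
\]
Thus $T_+V\le\gamma V$, so $\rho\le\rho_+\le\gamma$, and Proposition \ref{prop:exact} applies. This step does not use non-resonance.

\textit{Step 3: (b) implies $\rho_-<1$.} Fix $m$, a unit vector $y$ and a mode $i$. Take $x_0=y_0=Ry$, $z_0=0$ and $\theta_0=i$, with the policy provided by (b), which may depend on $R$. Since \eqref{eq:couple} is uniform in the policy, it combines with \eqref{eq:sandwich} to give
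\[
T_-^me(y,i)\le\liminf_{R\to\infty}R^{-2}\,\E\nm{x_m}^2\le\beta_1q^m.
\]
Hence $\rho_-\le q<1$.

\textit{Step 4: $\rho_+<1$ implies (c).} This step adapts two standard devices: finite-sum Lyapunov functions, as in \cite{GGLW,LS}, and simplicial tests of copositivity \cite{BD}.

We first construct a continuous Lyapunov function. For $\kappa>0$ and $y\ne0$, set
\[
T_\kappa V(y,i)=\max_{0\le l\le r}\ \max\Big\{0,\,1-\frac{\operatorname{dist}(y,D_l)}{\kappa\nm y}\Big\}\sum\nolimits_j\pi^l_{ij}V(\tA_iy,j),
\]
and let $T_\kappa V(0,i)=0$. The operator $T_\kappa$ is monotone and sublinear, preserves continuity, and dominates $T_+$. By induction on $m$, $T_\kappa^me$ decreases pointwise to $T_+^me$ as $\kappa\downarrow0$.

Choose $\gamma\in(\rho_+,1)$ and $m$ with $\nm{T_+^me}<\gamma^m$. As $\kappa\downarrow0$, the open sets $\{T_\kappa^me<\gamma^m\}$ increase and cover the compact set $\{\nm y=1\}\times S$. So $T_\kappa^me\le\gamma^me$ for some $\kappa$. The function $V=\sum_{k<m}\gamma^{-k}T_\kappa^ke$ is continuous and satisfies
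\[
V\ge e,\qquad T_+V\le T_\kappa V\le\gamma\big(V-e+\gamma^{-m}T_\kappa^me\big)\le\gamma V.
\]

Now take a cover of mesh at most $\delta<1$. Every unit vector of a cone $c$ is within $2\delta$ of each column of $F_c^{-1}$. Let $\xi_c$ be the first such column, and put $P_{c,i}=V(\xi_c,i)\I_n$. By uniform continuity,
\[
|V(y,i)-y^TP_{c,i}y|\le\omega(\delta)\nm y^2\quad\text{for }y\in c,
\]
where $\omega$ depends only on $V$ and $\omega(\delta)\to0$ as $\delta\to0$.

For an active quadruple let $Q=P_{c,i}-\tA_i^T(\sum_j\pi^l_{ij}P_{c',j})\tA_i$, so that $\nm Q\le(1+\alpha^2)\nm V$. At a unit vector $y\in c\cap D_l$ with $\tA_iy\in c'$ we have
\[
y^TQy\ge1-\gamma-(1+\alpha^2)\omega(\delta).
\]
Each entry of $F_c^{-T}QF_c^{-1}$ differs from $y^TQy$ by at most $4\delta\nm Q$. If $\delta$ is below a threshold that does not depend on the cover, all these entries are therefore at least $\eta=(1-\gamma)/2$. Then $\Theta_{ilcc'}=F_c^{-T}QF_c^{-1}-\eta\I_n$ is symmetric and nonnegative, and the left side of \eqref{eq:hier} equals $-\eta F_c^TF_c\prec0$.

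To conclude, (a)$\Rightarrow$(b) and (c)$\Rightarrow$(d) are immediate, and (d)$\Rightarrow$(a) is Step 2. For a non-resonant closed loop, Steps 3, 1 and 4 give (b)$\Rightarrow$(c), and Step 1 shows that $\rho$ does not depend on $H$ or $\U$.\hfill$\square$

\section{Proof of Proposition \ref{prop:thin}}\label{app:thin}

(i) Let $T_\mu V(y,i)=\sum_j\mu_{ij}V(\tA_iy,j)$. Since $\Cs$ is thin, $\partial\Rc=\Rc$ and $D_1\cup\dots\cup D_r=\R^n$. Hence $T_-V\le T_\mu V\le T_+V$ for all $V$. Moreover,
\[
T_\mu^me(y,i)=y^T\Mo^m(\I_n,\dots,\I_n)_i\,y.
\]
The operator $\Mo$ preserves the semidefinite order, and every symmetric tuple lies between two multiples of $(\I_n,\dots,\I_n)$. Gelfand's formula thus gives $\nm{T_\mu^me}^{1/m}\to\rho_\mu$. Therefore $\rho_-\le\rho_\mu\le\rho_+$, and Step 1 of Appendix \ref{app:lmi} gives $\rho=\rho_\mu$. The equivalence follows from Proposition \ref{prop:exact}.

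(ii) By (i) and Proposition \ref{prop:exact}(ii), the upper limit is at most $\max\{1,\rho_\mu\}$. The lower limit is at least 1, because $\E\nm{x_k}^2\ge n$ for $k\ge1$. It remains to assume $1<\gamma<\rho_\mu$ and to show that the lower limit is at least $\gamma$.

A linear map of a finite-dimensional space that preserves a closed, pointed, solid convex cone has an eigenvector in that cone for its spectral radius \cite[Chapter 1]{BP}. So there are $Q_i\succeq0$, not all zero, with $\Mo(Q)=\rho_\mu Q$. Put
\[
W_k=x_k^TQ_{\theta_k}x_k\,\mathbf 1_{\{x_k\notin\Cs\}}.
\]
Let $L=\operatorname{span}\Rc$, and choose $h_0>0$ with $\operatorname{dist}(x,L)\le h_0$ on $\Cs$. Projecting on a unit vector orthogonal to $L$, we see that for every $\xi\in\R^n$
\[
\Pr\{\xi+w_0\notin\Cs\}\ge\Pr\{|w_0(1)|>h_0\}=:2\kappa>0.
\]
Choose $\delta\in(0,\kappa)$ with $(1-\delta)\rho_\mu>\gamma$, and $b$ with $\Pr\{\nm{w_0}>b\}\le\delta$. By Lemma \ref{lem:visits} we can fix $m$ such that
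\[
\Lambda:=\tfrac12\kappa^{v_m+1}(1-\delta)^m\rho_\mu^m\ge\gamma^m.
\]

\textit{Step 1: a reverse drift inequality.} We show that, for all initial conditions and policies,
\begin{equation}\label{eq:reverse}
\E W_m\ge\Lambda W_0-C.
\end{equation}
This is trivial for $x_0\in\Cs$, so let $x_0\notin\Cs$ and $\theta_0=i_0$. Fix modes $i_1,\dots,i_m$. Put $\Phi_t=\tA_{i_{t-1}}\cdots\tA_{i_0}$ and $y_t=\Phi_tx_0$, and consider the events
\[
E_t=\{\theta_s=i_s,\ \nm{w_{s-1}}\le b\text{ and }x_s\notin\Cs\text{ for }1\le s\le t\}.
\]
There is a constant $d$, independent of $x_0$, the modes and the policy, such that $\nm{x_t-y_t}\le d$ on $E_{t-1}\cap\{\nm{w_{t-1}}\le b\}$ for $1\le t\le m$. Let
\[
Z=\{t\in\{1,\dots,m\}:\operatorname{dist}(y_t,L)\le d+h_0\}.
\]
For $t\notin Z$, the condition $x_t\notin\Cs$ holds automatically on $E_{t-1}\cap\{\nm{w_{t-1}}\le b\}$. On $E_{t-1}$, the mode $\theta_t$ is drawn according to $\mu$, independently of $w_{t-1}$. So on that event $\Pr\{E_t\mid\F_{t-1}\}$ is at least $\mu_{i_{t-1}i_t}(1-\delta)$ if $t\notin Z$, and at least $\mu_{i_{t-1}i_t}(2\kappa-\delta)\ge\mu_{i_{t-1}i_t}\kappa$ if $t\in Z$. Thus
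\begin{equation}\label{eq:prob}
\Pr\{E_m\}\ge\kappa^{|Z|}(1-\delta)^m\prod\nolimits_{t=1}^m\mu_{i_{t-1}i_t}.
\end{equation}

To bound $|Z|$, let $\Pi$ be the orthogonal projection onto $L^\perp$, and let $\Psi$ be the linear map $\xi\mapsto(\Pi\Phi_t\xi)_{t\in Z}$. Write $x_0=y'+z'$ with $y'\in\ker\Psi$ and $z'\perp\ker\Psi$. Then $\nm{\Psi z'}=\nm{\Psi x_0}\le\sqrt m\,(d+h_0)$. Only finitely many maps $\Psi$ occur, so $\nm{z'}\le C_0$ for a constant $C_0$. If $\nm{y_m}>\alpha^mC_0$, then $\Phi_my'\ne0$, while $\Phi_ty'\in L$ for all $t\in Z$. In this case $|Z|\le v_m+1$.

On $E_m$ we have $W_m\ge\frac12y_m^TQ_{i_m}y_m-C$. Together with \eqref{eq:prob}, this gives
\[
\E[W_m\mathbf 1_{E_m}]\ge\tfrac12\kappa^{v_m+1}(1-\delta)^m\Big(\prod\nolimits_{t=1}^m\mu_{i_{t-1}i_t}\Big)y_m^TQ_{i_m}y_m-C
\]
when $\nm{y_m}>\alpha^mC_0$. When $\nm{y_m}\le\alpha^mC_0$, the same inequality holds after enlarging $C$, because its left side is nonnegative. The events $E_m$ for different mode sequences are disjoint, and
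\[
\sum_{i_1,\dots,i_m}\Big(\prod\nolimits_{t=1}^m\mu_{i_{t-1}i_t}\Big)y_m^TQ_{i_m}y_m=x_0^T\Mo^m(Q)_{i_0}x_0=\rho_\mu^mW_0.
\]
Summing over the mode sequences proves \eqref{eq:reverse}.

\textit{Step 2: exponential growth.} With $C$ from \eqref{eq:reverse} and $C'=C/(\Lambda-1)$, iteration gives
\begin{equation}\label{eq:iterate}
\E[W_{k+pm}\mid\F_k]-C'\ge\Lambda^p(W_k-C'),\qquad k,p\ge0.
\end{equation}
Choose $i_*$ with $Q_{i_*}\ne0$. The open set $\mathcal O=\{x\notin\Cs:x^TQ_{i_*}x>C'+1\}$ is nonempty, since it contains the large multiples of any vector outside $L\cup\ker Q_{i_*}$.

Fix an initial condition and a policy, and take $j_1$ with $\Pr\{\theta_1=j_1\}>0$. By irreducibility there is a path $j_1,\dots,j_{k_0}=i_*$ whose transitions have positive probability under $\mu$. Given $\F_k$, the state $x_{k+1}$ has an everywhere positive density and is independent of $\theta_{k+1}$. So, with positive probability, the modes follow this path, the states $x_1,\dots,x_{k_0-1}$ lie outside $\Cs$, and $x_{k_0}\in\mathcal O$. Hence $\eta=\Pr\{W_{k_0}\ge C'+1\}>0$.

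Since $W_k\ge0$, \eqref{eq:iterate} yields
\[
\max_i\nm{Q_i}\ \E\nm{x_{k_0+pm}}^2\ge\E W_{k_0+pm}\ge\eta\Lambda^p\ge\eta\gamma^{pm}.
\]
Finally, \eqref{eq:onestep} gives $\E\nm{x_{k_0+pm}}^2\le C(1+\E\nm{x_k}^2)$ whenever $k\le k_0+pm\le k+m$. Thus $\liminf_k(\E\nm{x_k}^2)^{1/k}\ge\gamma$, as required.\hfill$\square$

\end{document}
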